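# ON THE NUMBER OF BLACK–BOX STATE SOLVES IN INTERIOR–POINT NEWTON ALGORITHMS FOR CONTROL PROBLEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicente reduced the steps of three interior–point Newton algorithms for discretized optimal control to a system that is applied through state and adjoint solves. We determine how cheap such a step can be made. We treat linear–quadratic problems with distributed control whose state operator $K$ is symmetric positive definite of order $m$, has a prescribed spectrum, and is accessible only through calls $v\mapsto g(K)v$, with $g$ arbitrary. If only the states or only the controls are bounded, one conjugate–gradient method is optimal for every spectrum among all randomized algorithms, up to absolute factors in the error and in the number of calls. For the spectrum of the $d$–dimensional discrete Laplacian and a fixed relative accuracy of at most $10^{-3}$, the worst–case number of calls is $\Theta(1)$ with control bounds, $\Theta(m^{2/(d+2)})$ with state bounds, and $\Theta(m)$ with both. The last two lower bounds also hold for solving the optimization problem from points arbitrarily close to a regular, nondegenerate solution. The hard operators are dense, so methods that read the entries of a sparse $K$ are not covered. The main tool is a randomized matrix–vector lower bound that loses no logarithmic factor when the dimension is proportional to the number of products.

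**Keywords.** Interior–point algorithms, optimal control problems, state constraints, null–space methods, oracle complexity, lower bounds.

**AMS subject classifications.** 49M37, 65F10, 68Q17, 90C06

**1. Introduction.** Discretizing an optimal control problem with bounds on the states $y$ and the controls $u$ leads to the nonlinear program

$$\text{minimize}\ \ f(y,u)\qquad\text{subject to}\ \ C(y,u)=0,\quad y\ge0,\quad u\ge 0, \tag{1.1}$$

where the partial Jacobian $C_y\in\mathbb R^{m\times m}$ is nonsingular. Vicente [21] derived an affine–scaling and two primal–dual Newton algorithms for (1.1), all with a q–quadratic rate at regular, nondegenerate points that satisfy the second–order sufficient conditions. He reduced the three steps to systems of one common form on the null space of the Jacobian. As in the earlier work on control bounds [8], a product with the reduced matrix costs one linearized state solve and one adjoint solve. He also observed that this matrix can become arbitrarily ill–conditioned near the solution.

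This paper asks how far the reduction can be improved. Ill–conditioning alone does not settle the question, since the part caused by control bounds is removed by a diagonal scaling. One may hope that another basis, scaling, or iterative method does the same for state bounds.

We show that this is impossible as long as $C_y$ is a black box. We allow products with $C_y$, solves, and arbitrary functions of $C_y$. We also reveal its spectrum, allow randomization, and charge nothing for other work. For a linear–quadratic model we prove upper and lower bounds in terms of the spectrum (Theorems 3.1 and 5.1). Table 1.1 gives the outcome for the spectrum of the Laplacian. Its last row says that, with both kinds of bounds, assembling $C_y$ column by column is optimal up to a constant factor.

TABLE 1.1

*Order of the optimal number of calls for one Newton step of relative accuracy $\varepsilon\le10^{-3}$, with $L=\log(1/\varepsilon)$. The worst case is over symmetric operators with the eigenvalues of the $d$–dimensional discrete Laplacian of mesh size $h$, so that $m\asymp h^{-d}$.*

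| Bounds on | Number of calls | $d=2$, $\varepsilon$ fixed |
|---|---|---|
| Controls | $\min\{m,\ L/\log L\}$ | $1$ |
| States | $\min\{m,\ m^{2/(d+2)}L^{d/(d+2)}\}$ | $h^{-1}$ |
| States and controls | $m$ | $h^{-2}$ |

Preconditioners for control problems with bounds are studied in [3], [12], [16], [18], and the growth of active–set iteration counts under mesh refinement in [15]. These works analyze particular methods. Lower bounds for deterministic linear solvers go back to Nemirovsky [13]. Lower bounds for affinely constrained minimization are given in [14], [17]. There the constraint matrix is available through products, but no solves are provided, whereas the reduction in [21] is built on solves.

For randomized solvers of a linear system with condition number $\kappa$, Dereziński, Epperly, and Meyer [9] proved that $\Omega(\kappa\log(1/\varepsilon))$ products are needed; see also [6], [19]. Their proof needs dimension at least of order $\kappa^6$, and they note that their technique gives nothing below it. The bounds of Braverman, Hazan, Simchowitz, and Woodworth [4] and of Wu and Fang [23] hold in nearly linear dimension, but lose logarithmic factors. Either loss would prevent the matching orders in Table 1.1. We therefore prove a bound with neither loss, for the relative error in the solution (Theorem 4.1 and Corollary 4.1). Like [4] and the one–sided bound in [9], we use the fact that the unexplored part of a random matrix stays random. Our additional ingredient is a subharmonic potential.

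Section 2 defines the model, and Section 3 gives the upper bound. Section 4 treats shifted unitary systems, which Section 5 embeds in control problems with a prescribed spectrum. Section 6 derives Table 1.1, and Section 7 is a summary.

**2. The reduced Newton system and the cost of a step.** We write $x=(y,u)\in\mathbb R^{2m}$. Unmarked norms are Euclidean or spectral, $e$ is the vector of ones, and $e_1$ is the first unit vector. We work with the following instances of (1.1).

ASSUMPTIONS 2.1.

1. For given vectors $x_d$ and $\bar x=(\bar y,\bar u)$,
$$f(x)=\tfrac12\|x-x_d\|^2,\qquad C(x)=K(y-\bar y)-(u-\bar u).$$
2. The matrix $K$ is symmetric, with given eigenvalues $0<\sigma_1\le\dots\le\sigma_m$.

The Jacobian is $J=(K\ \ {-I})$, and the columns of $W=(K^{-1}\ \ I)^\top$ span its null space. The Hessian of the Lagrangian is the identity, so the second–order sufficient conditions hold at the solution. A solution is *regular* if the rows of $J$ and the gradients of the active bounds are linearly independent. It is *nondegenerate* if the active bounds have positive multipliers.

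Each algorithm in [21] computes a step $s^{\mathsf n}+s^{\mathsf t}$. The component $s^{\mathsf n}$ costs one solve. The component $s^{\mathsf t}$ is given by

$$s^{\mathsf t}=Ws_u,\qquad (W^\top H^aW)s_u=W^\top r,\qquad H^a=I+G, \tag{2.1}$$

where $r$ is an available vector and $G=\operatorname{diag}(G_y,G_u)$ is diagonal and nonnegative [21, (4.10), (5.7), (5.15)]. For the primal–dual algorithms $G=X^{-1}Z$, where $X$ and $Z$ carry $x$ and the bound multipliers $z$ on their diagonals. Equivalently, $s^{\mathsf t}$ minimizes $\frac12s^\top H^as-r^\top s$ subject to $Js=0$.

DEFINITION 2.1. *A call returns $g(K)v$ for a chosen real function $g$ and a chosen vector $v$. A black–box algorithm knows all data except $K$, including the eigenvalues, and obtains information about $K$ only through calls. Its calls and its output are measurable functions of the data, the earlier answers, and a random seed.*

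Thus a product with $K$, a state or adjoint solve, a solve with $I+K^2$, and an evaluation of $C$ each cost one call.

We distinguish three classes of systems (2.1). In class $y$ only the states are bounded, that is, $G_u=0$. In class $u$ we have $G_y=0$. In class $yu$ neither block is restricted.

DEFINITION 2.2. *An algorithm has accuracy $\varepsilon$ on a class if, for all $K$, $G$, and $r$ in the class, its output $\hat s\in\mathbb R^{2m}$ satisfies*

$$\|\hat s-s^{\mathsf t}\|_{H^a}\le\varepsilon\|s^{\mathsf t}\|_{H^a} \tag{2.2}$$

*with probability at least $2/3$. Here $\|s\|_{H^a}^2=s^\top H^as$. We denote by $\operatorname{err}(k)$ the infimum of the accuracies attainable with $k$ calls, and by $\operatorname{cost}(\varepsilon)$ the least positive number of calls that suffices for accuracy $\varepsilon$. A subscript indicates the class.*

Since $m$ products determine $K$, we always have $\operatorname{cost}(\varepsilon)\le m$.

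The spectrum enters our bounds through the numbers

$$q^y_j=\frac{\eta_{m+1-j}-\eta_j}{\eta_{m+1-j}+\eta_j}\quad(1\le j\le m/2),\qquad \eta_i=(1+\sigma_i^2)^{1/2}. \tag{2.3}$$

We define $q_j^u$ in the same way from the increasingly ordered eigenvalues of $K^{-1}$. Exchanging $y$ with $u$ and $K$ with $K^{-1}$ preserves the relation $Ky=u$ and the available calls. Hence every bound for class $y$ gives one for class $u$, with $q^u_j$ in place of $q^y_j$.

**3. A conjugate–gradient algorithm.** In class $y$, the system (2.1) is equivalent to

$$s^{\mathsf t}=(s_y,Ks_y),\qquad (H+G_y)s_y=r_y+Kr_u,\qquad H=I+K^2. \tag{3.1}$$

We need a preconditioner whose quality does not depend on $G_y$. The following one comes from the variational description of the parallel sum of two matrices [1].

PROPOSITION 3.1. *Let $H$ be symmetric with eigenvalues $0<h_1\le\dots\le h_m$, let $D\ge0$ be diagonal, and set*

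$$c=h_{\lceil m/2\rceil},\qquad M=(cI+D)^{-1}(c^2H^{-1}+D)(cI+D)^{-1}.$$

*All eigenvalues of $M(H+D)$ are at least $1$. For each $j\le m/2$, at most $2j-2$ of them exceed $h_{m+1-j}/h_j$.*

*Proof.* The matrix

$$\begin{pmatrix}c^2H^{-1}&cI\\ cI&H\end{pmatrix}+\begin{pmatrix}D&D\\ D&D\end{pmatrix}$$

is positive semidefinite. Taking a Schur complement gives $M\succeq(H+D)^{-1}$, which is the first assertion.

Let $\alpha=h_j$ and $\beta=h_{m+1-j}$, so that $\alpha\le c\le\beta$. Define the diagonal matrices

$$A_0=\beta I+D,\qquad M_0=\big((c^2/\alpha)I+D\big)(cI+D)^{-2}.$$

Entry by entry, $M_0A_0\preceq(c/\alpha)(\beta/c)I$. We also have $H+D\preceq A_0+E_1$ and $M\preceq M_0+E_2$ for some positive semidefinite $E_1,E_2$ of rank at most $j-1$. The second inequality gives $M^{-1}\succeq M_0^{-1}-E_3$ with $\operatorname{rank}E_3\le j-1$. For $v\in\ker E_1\cap\ker E_3$ it follows that

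$$v^\top(H+D)v\le v^\top A_0v\le(\beta/\alpha)\,v^\top M_0^{-1}v\le(\beta/\alpha)\,v^\top M^{-1}v .$$

The Courant–Fischer theorem completes the proof. □

ALGORITHM 3.1 (STEP COMPUTATION WITH STATE BOUNDS).

1. Choose $k\ge1$ and compute $r_y+Kr_u$.
2. Starting from zero, apply $3k-2$ conjugate–gradient iterations to (3.1), preconditioned by the matrix $M$ of Proposition 3.1 with $D=G_y$. Call the result $\hat s_y$.
3. Return $\hat s=(\hat s_y,K\hat s_y)$.

THEOREM 3.1. *Let Assumptions 2.1 hold and let $1\le k\le m/2$. Then*

$$\operatorname{err}_y(6k)\le2(q^y_k)^k,\qquad \operatorname{err}_u(6k)\le2(q^u_k)^k,$$

*and these accuracies are achieved deterministically.*

*Proof.* An iteration uses one product with $H$ and one with $H^{-1}$, so Algorithm 3.1 makes at most $6k-2$ calls. The error in (2.2) is the error of $\hat s_y$ in the energy norm of (3.1).

We use the standard argument for large outlying eigenvalues [2]. Let $\chi=\eta_{m+1-k}^2/\eta_k^2$. Take the Chebyshev polynomial of degree $k$ for $[1,\chi]$, normalized to be $1$ at the origin, or $1-\tau$ if $\chi=1$. Multiply it by $1-\tau/\tau_i$ for each eigenvalue $\tau_i>\chi$ of $M(H+G_y)$. These factors lie in $[0,1]$ for $\tau\in[1,\chi]$. By Proposition 3.1, the product has degree at most $3k-2$ and modulus at most $2(q_k^y)^k$ on the spectrum. The optimality of conjugate gradients gives the first bound, and exchanging $y$ and $u$ gives the second. □

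**4. A lower bound for shifted unitary systems.** Throughout this section, $N$ and $t$ are integers and

$$N\ge2,\qquad t\ge 8N,\qquad q>0,\qquad q^2\le1-1/N. \tag{4.1}$$

Let $U$ be a Haar–distributed complex unitary matrix of order $t$. We study algorithms that approximate

$$\xi=(I-qU)^{-1}e_1$$

using adaptively chosen products with $U$ and $U^*$. By conditioning on the seed, we may take the algorithm to be deterministic.

After $j$ products, $U$ is known on a subspace $\mathcal D_j$, with image $\mathcal R_j$. We may remove from each query the component on which the answer is known, and replace a redundant query by a new one. Then both subspaces have dimension $j$, and the next query is of one of two types:

- *Forward:* a unit vector $v\perp\mathcal D_j$ is chosen, and $w=Uv$ is returned.
- *Backward:* a unit vector $w\perp\mathcal R_j$ is chosen, and $v=U^*w$ is returned.

Let $P_j$ and $P_j'$ be the orthogonal projectors onto $\mathcal D_j^\perp$ and $\mathcal R_j^\perp$. The known part of $U$ is $T_j=U(I-P_j)$. For both types of query,

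$$T_{j+1}=T_j+wv^*,\qquad P_{j+1}=P_j-vv^*.$$

Given the first $j$ answers, $U-T_j$ is a Haar–distributed isometry from $\mathcal D_j^\perp$ onto $\mathcal R_j^\perp$. This follows by induction: one column or row of a Haar matrix is uniform on the sphere, and the remaining isometry is conditionally Haar (compare [9, Theorem 3.1]). We write $\mathbb E_j$ for expectation given these answers.

We will follow the quantities

$$S_j=(I-qT_j)^{-1},\qquad p_j=P_jS_je_1 .$$

The conditional law of $wv^*$ is invariant under multiplication by any $\zeta$ with $|\zeta|=1$. Since $\|T_j+\zeta wv^*\|\le1$ for $|\zeta|\le1$, the matrix $(I-qT_j-q\zeta wv^*)^{-1}$ is holomorphic in $\zeta$ near the closed unit disc. The mean value property gives $\mathbb E_jS_{j+1}=S_j$, and so

$$\mathbb E\,S_j=I. \tag{4.2}$$

We also use the subharmonicity of the logarithm of a norm. If a vector function $F$ is holomorphic near the closed unit disc, then

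$$\operatorname*{mean}_{|\zeta|=1}\ \log\|F(\zeta)\|^2\ \ge\ \log\|F(0)\|^2. \tag{4.3}$$

Equality holds when $F$ is scalar and has no zeros in the closed disc.

PROPOSITION 4.1. *Let $w$ be uniform on the unit sphere of $\mathbb C^n$, and let $0\preceq B\preceq I$ have rank at most $i\le n-2$. Then*

$$\mathbb E\log(1-w^*Bw)\ge-\frac{\operatorname{tr}B}{n-i-1}.$$

*Proof.* Write $w=g/\|g\|$ with $g$ a standard complex Gaussian vector. Let $g_0$ be the projection of $g$ onto an $(n-i)$–dimensional subspace of $\ker B$. Since $-\log(1-\tau)\le\tau/(1-\tau)$, we have

$$-\log(1-w^*Bw)\le g^*Bg/\|g_0\|^2.$$

The numerator and denominator are independent, and $\mathbb E\|g_0\|^{-2}=1/(n-i-1)$. □

The next result shows that no choice of queries makes $p_j$ decay quickly.

PROPOSITION 4.2. *Under (4.1), every sequence of adaptive queries satisfies*

$$\mathbb E\log\|p_j\|^2\ge5j\log q,\qquad 0\le j\le 2N-1 .$$

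*Proof.* We have $p_0=e_1$. Also $\|p_j\|\le(1-q)^{-1}$, so the expectations are well defined. Suppose the claim holds for some $j\le2N-2$. Then $p_j\ne0$ almost surely. We drop the index $j$ from $T_j$, $S_j$, and $p_j$.

We first study the map $w\mapsto P_jSw$ on $\mathcal R_j^\perp$, which is essentially the characteristic function of the partial isometry $T$ in the sense of [20]. For $w\perp\mathcal R_j$, the decomposition $Sw=w+qTSw$ is orthogonal. Moreover, $\|Sw\|^2=\|P_jSw\|^2+\|TSw\|^2$. Hence

$$\|Sw\|^2=\|w\|^2+q^2\|TSw\|^2,\qquad \|P_jSw\|^2=\|w\|^2-(1-q^2)\|TSw\|^2. \tag{4.4}$$

In particular, the map is a contraction. Let $\Delta$ be the trace of the form $(1-q^2)\|TSw\|^2$ on $\mathcal R_j^\perp$. This form has rank at most $j$ and is bounded by $\|w\|^2$, so $\Delta\le j$. Furthermore,

$$SP_j'S^*\preceq S(I-q^2TT^*)S^*=S+S^*-I .$$

Thus $\mathbb E\|SP'_j\|_F^2\le t$ by (4.2). The first identity in (4.4) gives

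$$q^2\,\mathbb E\Delta=(1-q^2)\big(\mathbb E\|SP'_j\|_F^2-(t-j)\big)\le(1-q^2)j .$$

Adding $(1-q^2)\mathbb E\Delta\le(1-q^2)j$, we obtain

$$\mathbb E\Delta\le2j(1-q^2). \tag{4.5}$$

Now consider the next query, and set

$$p(\zeta)=P_{j+1}(I-qT-q\zeta wv^*)^{-1}e_1 .$$

For $|\zeta|=1$, this vector has the same conditional law as $p_{j+1}$.

If the query is backward, then $v$ is uniform on the sphere of $\mathcal D_j^\perp$, and $\|p(0)\|^2=\|p\|^2-|v^*p|^2$. By (4.3) and Proposition 4.1,

$$\mathbb E_j\log\|p_{j+1}\|^2\ge\log\|p\|^2-\frac1{t-j-2}. \tag{4.6}$$

If the query is forward, let $\gamma(\zeta)=1-\zeta q\,v^*Sw$. This equals $\det(I-qT-q\zeta wv^*)/\det(I-qT)$, so it has no zeros in the closed disc. The Sherman–Morrison formula gives

$$\gamma(\zeta)p(\zeta)=\gamma(\zeta)P_{j+1}p+\zeta q\,(v^*p)P_{j+1}Sw .$$

Let $\Pi$ be the orthogonal projector onto $\mathcal D_j^\perp\cap\{v,p\}^\perp$, which is determined before $w$ is drawn. Then $\gamma(\zeta)\Pi p(\zeta)=\zeta q(v^*p)\Pi Sw$. Therefore the holomorphic function

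$$F(\zeta)=\Big(\gamma(\zeta)(I-\Pi)p(\zeta),\ \ q(v^*p)\Pi Sw\Big)$$

has norm $|\gamma(\zeta)|\,\|p(\zeta)\|$ on the unit circle. Applying (4.3) to $F$ and, with equality, to $\gamma$, we get

$$\begin{aligned}\operatorname*{mean}_{|\zeta|=1}\log\|p(\zeta)\|^2&\ge\log\big(\|P_{j+1}p\|^2+q^2|v^*p|^2\|\Pi Sw\|^2\big)\\&\ge\log\|p\|^2+\log\big(q^2\|\Pi Sw\|^2\big).\end{aligned}$$

The last step uses $q\|\Pi Sw\|\le1$. By (4.4), for all $w\perp\mathcal R_j$,

$$\|w\|^2-\|\Pi Sw\|^2=(1-q^2)\|TSw\|^2+\|(P_j-\Pi)Sw\|^2 .$$

Since $P_j-\Pi$ is a projector of rank at most two, this form has rank at most $j+2$ and trace at most $\Delta+2$. Proposition 4.1 now gives

$$\mathbb E_j\log\|p_{j+1}\|^2\ge\log\|p\|^2+2\log q-\frac{\Delta+2}{t-2j-3}. \tag{4.7}$$

By (4.6), this inequality also holds for backward queries.

Finally, (4.1) gives $t-2j-3\ge4N$ and $2\le2N(1-q^2)$. Together with (4.5), this bounds the expectation of the last fraction in (4.7) by $\frac32(1-q^2)\le-3\log q$. The induction is complete. □

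THEOREM 4.1. *Let (4.1) hold. If a randomized algorithm computes $\hat\xi$ from at most $N-1$ products with $U$ or $U^*$, then*

$$\mathbb P\big(\|\hat\xi-\xi\|\le q^{8N}\|\xi\|\big)\le\tfrac12 ,$$

*where the probability is over $U$ and the seed.*

*Proof.* Extend the algorithm to $N$ queries so that $\hat\xi\in\mathcal D_N$. Then $\|\hat\xi-\xi\|\ge\|P_N\xi\|$. Continue with the forward queries $v_j=p_j/\|p_j\|$ for $j=N,\dots,2N-1$. These vectors are orthonormal and lie in $\mathcal D_N^\perp$.

Given the first $j$ answers, $U$ has the same law as $T_j+\zeta(U-T_j)$ whenever $|\zeta|=1$. The function

$$\zeta\mapsto v_j^*\big(I-qT_j-q\zeta(U-T_j)\big)^{-1}e_1$$

is holomorphic near the closed disc and equals $\|p_j\|$ at zero. By (4.3) and Proposition 4.2, $\mathbb E\log|v_j^*\xi|^2\ge5j\log q$. Bessel's inequality and the arithmetic–geometric mean inequality yield

$$\mathbb E\log\|P_N\xi\|^2\ge\log N+\frac1N\sum_{j=N}^{2N-1}5j\log q\ \ge\ \log N+8N\log q .$$

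On the other hand, averaging the Neumann series over $U\mapsto\zeta U$ gives $\mathbb E\|\xi\|^2=(1-q^2)^{-1}\le N$. Thus $\mathbb E\log\|\xi\|^2\le\log N$. The nonnegative random variable $\log(\|\xi\|/\|P_N\xi\|)$ therefore has mean at most $4N\log(1/q)$. Markov's inequality completes the proof. □

From now on we identify $\mathbb C^t$ with $\mathbb R^{2t}$, and let $O^\top$ be the real orthogonal matrix that represents $U$. Then $O$ represents $U^*$. We will use the estimate

$$\bar q^{\,8N}\ge(4/5)^{20}>\tfrac1{100}\qquad\text{for}\quad \bar q=(1-1/N)^{1/2},\quad N\ge5. \tag{4.8}$$

Before returning to control problems, we record the consequence for general linear systems.

COROLLARY 4.1. *Let $\kappa\ge2$, $0<\varepsilon\le1/100$, and $5\le N\le\min\{n/16,\ \kappa\log(1/\varepsilon)/32\}$. No randomized algorithm making fewer than $N$ products with $A$ or $A^\top$ computes $A^{-1}e_1$ to relative error $\varepsilon$, with probability at least $2/3$, for all $A\in\mathbb R^{n\times n}$ of condition number at most $\kappa$.*

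*Proof.* Take $t=8N$, $q=\min\{\bar q,(\kappa-1)/(\kappa+1)\}$, and $A=\operatorname{diag}(I-qO^\top,I)$. The singular values of $A$ lie in $[1-q,1+q]$. From (4.8) and $\log\frac{\kappa+1}{\kappa-1}\le4/\kappa$ we get $q^{8N}\ge\varepsilon$. Now apply Theorem 4.1. □

**5. Lower bounds for control problems.** We now hide the system of Section 4 in a state operator with the prescribed spectrum. For a set $\mathcal A\subset\{1,\dots,2m\}$ of active bounds, let

$$\mathcal S=\{s:\ Js=0,\ s_{\mathcal A}=0\}.$$

In this section $r$ is the first unit vector of $\mathbb R^{2m}$, and $s_\infty$ is its orthogonal projection onto $\mathcal S$.

The construction uses two familiar devices. One is the mixing of eigenvectors to obtain a prescribed principal submatrix, as in [10]. The other is the orthogonal dilation of an average of two orthogonal matrices (see [7], [11]).

PROPOSITION 5.1. *Let $l\ge1$ and $0<q<1$, and suppose that one of the following holds:*

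*(a) $m\ge4l$ and $q\le q^y_{2l}$;*

*(b) $m\ge7l$ and $\sigma_{2l}<\sigma_{m+1-2l}$.*

*Then there are a set $\mathcal A$, a number $c>0$, and matrices $K$ and $\Phi\in\mathbb R^{l\times2m}$ depending continuously on an orthogonal matrix $O\in\mathbb R^{l\times l}$, with the following properties.*

1. *$K$ satisfies Assumptions 2.1. A call, or a product with $\Phi$, can be carried out with two products with $O$ or $O^\top$.*
2. *The rows of $J$ and the unit rows indexed by $\mathcal A$ are linearly independent. In case (a), $\mathcal A$ contains only state indices.*
3. *With $\xi=(I-qO^\top)^{-1}e_1$, we have $\Phi s_\infty=\xi/c$, $\|s_\infty\|=\|\xi\|/c$, and $\|\Phi\|\le\sqrt2$.*

*Proof.* Put $O_\pm=\frac12(I\pm O)$ and

$$\Gamma=\begin{pmatrix}O_+&O_-\\O_-&O_+\end{pmatrix}=\frac12\begin{pmatrix}I&I\\I&-I\end{pmatrix}\begin{pmatrix}I&0\\0&O\end{pmatrix}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.$$

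This matrix is orthogonal, and applying $\Gamma$ or $\Gamma^\top$ costs one product. For a number $a>0$ chosen below, let $b=a(1+q)/(1-q)$ and $c=(a+b)/2$. Since $O_+^\top O_-$ is skew–symmetric,

$$aO_++bO_-=c(I-qO),\qquad a^2\|O_+v\|^2+b^2\|O_-v\|^2=c^2\|(I-qO)v\|^2. \tag{5.1}$$

In both cases we take

$$K=Q^\top K_0Q,\qquad \Phi(y,u)=R\,(Qy+K_0Qu).$$

Here $K_0=V^\top\Lambda V$ with $\Lambda=\operatorname{diag}(\sigma_i)$. The orthogonal matrix $V$ and the matrix $R\in\mathbb R^{l\times m}$ do not depend on $O$. The matrix $Q$ is orthogonal and involves $O$ only through one factor $\Gamma$. Property 1 then follows from $g(K)=Q^\top g(K_0)Q$. With $H_0=I+K_0^2$, we have

$$\|(y,Ky)\|^2=(Qy)^\top H_0Qy,\qquad \Phi(y,Ky)=RH_0Qy,\qquad \Phi\Phi^\top=RH_0R^\top. \tag{5.2}$$

We will parametrize $\mathcal S$ as $\{s(v):v\in\mathbb R^l\}$, where $v$ consists of the first $l$ entries of $s(v)$, in such a way that

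$$\|s(v)\|=c\|(I-qO)v\|,\qquad \Phi s(v)=c(I-qO)v. \tag{5.3}$$

The projection $s_\infty$ minimizes $\frac12\|s(v)\|^2-e_1^\top v$, so its parameter satisfies $c^2(I-qO)v=\xi$. Thus (5.3) gives the first two assertions of property 3.

Let $\mathcal E_i$, $i\le 2l$, be the plane spanned by coordinate vectors $i$ and $m+1-i$ of $\mathbb R^m$. These planes are mutually orthogonal and invariant under $\Lambda$. We group the leading coordinates of $\mathbb R^m$ into consecutive blocks of length $l$.

*Case (a).* Take $a=\eta_{2l}$. Then $\eta_i\le a<b\le\eta_{m+1-i}$ for $i\le2l$. By continuity, $\mathcal E_i$ contains a unit vector $f_i$ for which $f_i^\top(I+\Lambda^2)f_i$ equals $a^2$ if $i\le l$, and $b^2$ if $i>l$. Use these as the first $2l$ columns of $V$. The leading principal submatrix of $H_0$ of order $2l$ is then $\operatorname{diag}(a^2I,b^2I)$. Set

$$Q=\operatorname{diag}(\Gamma,I),\qquad R=(a^{-1}I\ \ \ b^{-1}I\ \ \ 0),$$

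and let $\mathcal A$ consist of all states outside block 1.

The elements of $\mathcal S$ are the vectors $(y,Ky)$ with $y=(v,0)$, and for these $Qy=(O_+v,O_-v,0)$. Now (5.1) and (5.2) give (5.3) and $\Phi\Phi^\top=2I$. Property 2 holds because the control part of $J$ is $-I$.

*Case (b).* Take $a$ strictly between $\eta_{2l}$ and $\eta_{m+1-2l}$. For $i\le2l$, choose a unit vector $f_i\in\mathcal E_i$ with $f_i^\top(I+\Lambda^2)f_i=a^2$. It is not an eigenvector of $\Lambda$, so there is a unit vector $f_i'\in\mathcal E_i$, orthogonal to $f_i$, with $\omega_i=f_i'^\top\Lambda f_i>0$. Let $\omega=\min_i\omega_i$. Since $m\ge7l$, there are coordinate vectors $n_1,\dots,n_{3l}$ outside all the planes. Define

$$f_i''=(\omega/\omega_i)f_i'+(1-\omega^2/\omega_i^2)^{1/2}n_i,\qquad i\le2l,$$

and let the first $5l$ columns of $V$ be

$$f_1,\dots,f_{2l},\quad f_1'',\dots,f_l'',\quad n_{2l+1},\dots,n_{3l},\quad f''_{l+1},\dots,f''_{2l}.$$

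The leading principal submatrix of $H_0$ of order $2l$ is $a^2I$. If $y=(v,w,0)$ is supported on blocks 1 and 2, then blocks 3, 4, and 5 of $K_0y$ are $\omega v$, $0$, and $\omega w$.

Choose $\varphi\in(0,\pi/2)$ with $\sin\varphi=a/b$. Let $Q^\top$ first apply $\Gamma$ to blocks 3 and 4, and then apply

$$\begin{pmatrix}\cos\varphi\, I&\sin\varphi\, I\\-\sin\varphi\, I&\cos\varphi\, I\end{pmatrix}$$

to blocks 4 and 5. For $y=(v,w,0)$ we have $Qy=y$, and block 4 of $Ky$ is

$$\omega(\cos\varphi\,O_-v+\sin\varphi\,w). \tag{5.4}$$

Let $\mathcal A$ consist of the states outside blocks 1 and 2 and the controls in block 4. Then $\mathcal S$ is described by $w=-\cot\varphi\,O_-v$, and

$$\|s(v)\|^2=a^2(\|v\|^2+\|w\|^2)=a^2\|O_+v\|^2+b^2\|O_-v\|^2 .$$

Set $\theta=(1-\sin\varphi)/\cos\varphi\in(0,1)$ and $R=a^{-1}(I\ \ {-\theta I}\ \ 0)$. By (5.2),

$$\Phi s(v)=a(v-\theta w)=aO_+v+bO_-v,\qquad \Phi\Phi^\top=(1+\theta^2)I .$$

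This proves (5.3) and the bound on $\Phi$.

For property 2, suppose that $J^\top\lambda=(K\lambda,-\lambda)$ vanishes outside $\mathcal A$. Then $\lambda$ is supported on block 4. By (5.4) and the symmetry of $K$, block 2 of $K\lambda$ is $\omega\sin\varphi$ times block 4 of $\lambda$. Since it must vanish, $\lambda=0$. □

THEOREM 5.1. *Let Assumptions 2.1 hold and let $k\ge1$.*

*(a) If $m\ge320k$, then*

$$\operatorname{err}_y(k)\ge\tfrac1{200}\,(q^y_{160k})^{40k},\qquad \operatorname{err}_u(k)\ge\tfrac1{200}\,(q^u_{160k})^{40k}.$$

*(b) If $m\ge560k$ and $\sigma_{160k}<\sigma_{m+1-160k}$, then $\operatorname{err}_{yu}(k)\ge\frac1{200}$.*

*Proof.* In (a) it suffices to treat class $y$, and we may assume $q^y_{160k}>0$. Let $\varepsilon_k$ denote the asserted lower bound. Set $N=5k$, $t=8N$, and $l=2t=80k$. Take $q=\min\{\bar q,q^y_{2l}\}$ in case (a), and $q=\bar q$ in case (b). By (4.8), $2\varepsilon_k\le q^{8N}$.

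Let $K$ be given by Proposition 5.1, with $O^\top$ representing the Haar matrix $U$. If $\hat s$ is computed with $k$ calls, then $\hat\xi=c\Phi\hat s$ is computed with $2k+2\le N-1$ products. By property 3,

$$\frac{\|\hat\xi-\xi\|}{\|\xi\|}\le\sqrt2\,\frac{\|\hat s-s_\infty\|}{\|s_\infty\|}.$$

Hence, by Theorem 4.1, every algorithm with $k$ calls whose data do not depend on $U$ satisfies

$$\mathbb P\big(\|\hat s-s_\infty\|\le\sqrt2\,\varepsilon_k\|s_\infty\|\big)\le\tfrac12. \tag{5.5}$$

Now let $G_{ii}=\rho$ for $i\in\mathcal A$, and $G_{ii}=0$ otherwise. Then $s^{\mathsf t}$ minimizes $\|s-r\|^2+\rho\|s_{\mathcal A}\|^2$ subject to $Js=0$. This is a quadratic penalty problem for the projection onto $\mathcal S$. Thus, for each $U$, as $\rho\to\infty$,

$$s^{\mathsf t}\to s_\infty\neq0,\qquad \|s^{\mathsf t}\|^2_{H^a}=r^\top s^{\mathsf t}\to\|s_\infty\|^2 .$$

For a sufficiently large fixed $\rho$, we therefore have

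$$\varepsilon_k\|s^{\mathsf t}\|_{H^a}+\|s^{\mathsf t}-s_\infty\|\le\sqrt2\,\varepsilon_k\|s_\infty\|$$

with probability at least $9/10$. Since $H^a\succeq I$, this inequality and (2.2) with $\varepsilon=\varepsilon_k$ imply the event in (5.5). So (2.2) holds with probability at most $3/5$ on average over $U$, and hence for some $U$. □

REMARK 5.1. *For $m\ge320k$, Algorithm 3.1 with at most $960k$ calls has accuracy*

$$2(q^y_{160k})^{160k}\le400\operatorname{err}_y(k).$$

*For $m<320k$ it solves (3.1) exactly within that budget. It is thus optimal for every spectrum, up to absolute factors in the error and in the number of calls. The same holds in class $u$.*

The obstruction is not tied to Newton's method or to the norm in (2.2). It applies to the optimization problem itself, at solutions that satisfy all the conditions used for q–quadratic convergence in [21].

THEOREM 5.2. *Let the hypotheses of Theorem 5.1 hold, either in case (a) for class $y$ with $q^y_{160k}>0$, or in case (b). Let $\varepsilon_k$ be the corresponding lower bound. For every sufficiently small $\delta>0$ there are data $x_d,\bar x$ and vectors $x_0,z_0>0$, with $X_0Z_0e=\delta^2e$, such that the following holds. For every black–box algorithm with $k$ calls there is a $K$ satisfying Assumptions 2.1 for which:*

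1. *The solution $x_*$ of (1.1) is regular and nondegenerate. In case (a), only state bounds are active.*
2. *The point $(x_0,0,z_0)$ is within $\mathcal O(\delta)$ of the primal–dual solution $(x_*,\lambda_*,z_*)$.*
3. *With probability at least $1/2$, the output $\hat x$ satisfies $\|\hat x-x_*\|>\varepsilon_k\|x_0-x_*\|$.*

*The threshold for $\delta$ and the constant in $\mathcal O(\delta)$ depend only on $k$ and the spectrum.*

*Proof.* We use the family from the preceding proof. Let $\bar z$ be the indicator vector of $\mathcal A$, and set

$$\bar x=e-\bar z,\qquad x_d=\bar x-\bar z+\delta r,\qquad x_0=\bar x+\delta^2\bar z,\qquad z_0=\bar z+\delta^2\bar x .$$

None of these vectors depends on $U$. Since $r-s_\infty\perp\mathcal S$, we can write $r-s_\infty=J^\top\lambda'-z'$ with $z'$ supported on $\mathcal A$. By property 2 of Proposition 5.1, the vectors $s_\infty$, $\lambda'$, and $z'$ are unique and continuous in $U$. They are therefore uniformly bounded. Define

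$$x_*=\bar x+\delta s_\infty,\qquad \lambda_*=\delta\lambda',\qquad z_*=\bar z+\delta z' .$$

Then $C(x_*)=0$ and $\nabla f(x_*)+J^\top\lambda_*-z_*=0$. The vector $x_*$ vanishes on $\mathcal A$, and $z_*$ vanishes off $\mathcal A$. For small $\delta$, all their other entries are at least $1/2$. This proves assertions 1 and 2.

Since $\|s_\infty\|\ge1/(2c)$, for small $\delta$ we have

$$\|x_0-x_*\|^2=\delta^2\|s_\infty\|^2+\delta^4|\mathcal A|\le2\delta^2\|s_\infty\|^2 .$$

Assertion 3 follows by applying (5.5) to $\hat s=(\hat x-\bar x)/\delta$. □

**6. Dependence on the mesh.** We now consider spectra that obey a Weyl law,

$$c_1i^{\nu}\le\sigma_i\le c_2i^{\nu},\qquad i=1,\dots,m, \tag{6.1}$$

with $c_1,c_2,\nu>0$. The finite–difference Dirichlet Laplacian on the unit cube in $\mathbb R^d$ satisfies (6.1) with $\nu=2/d$ and constants independent of $h$. Indeed, its eigenvalues are sums of $d$ terms $4h^{-2}\sin^2(\pi jh/2)$ with $1\le j<1/h$, and each term lies between $4j^2$ and $\pi^2j^2$. In this section, the constants in $\asymp$ and $\gtrsim$ depend only on $c_1$, $c_2$, and $\nu$.

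THEOREM 6.1. *Let Assumptions 2.1 and (6.1) hold. For $0<\varepsilon\le10^{-3}$ and $L=\log(1/\varepsilon)$,*

$$\begin{aligned}\operatorname{cost}_u(\varepsilon)&\asymp\min\{m,\ L/\log L\},\\ \operatorname{cost}_y(\varepsilon)&\asymp\min\{m,\ m^{\nu/(1+\nu)}L^{1/(1+\nu)}\},\\ \operatorname{cost}_{yu}(\varepsilon)&\asymp m .\end{aligned}$$

*The upper bounds are achieved by deterministic algorithms that use only products and solves with $K$.*

*Proof.* For $j\le m/2$ we have $\eta_j/\eta_{m+1-j}\asymp(j/m)^\nu$. Choose a constant $c_0\in(0,1/4]$ such that this ratio is at most $1/2$ for $j\le c_0m$. For such $j$, also $\sigma_j\le\sigma_{m+1-j}/2$. Hence $q_j^u\asymp j^{-2\nu}$, and $q_j^u$ is bounded away from $1$ because $\sigma_1\ge c_1$. It follows that

$$\log(1/q^y_j)\asymp(j/m)^\nu,\qquad\log(1/q^u_j)\asymp\log(1+j),\qquad j\le c_0m .$$

Let $\psi(k)=k(k/m)^\nu$ in class $y$, and $\psi(k)=k\log(1+k)$ in class $u$.

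Suppose that $k\le c_0m/160$ calls give accuracy $\varepsilon$. In class $yu$ this contradicts Theorem 5.1(b). In the other two classes, Theorem 5.1(a) gives

$$\psi(k)\gtrsim\log\frac1{200\varepsilon}\gtrsim L .$$

Solving for $k$ gives the lower bounds.

Conversely, let $k$ be the least positive integer for which $\psi(k)$ exceeds a sufficiently large constant multiple of $L$. If $k\le c_0m$, Theorem 3.1 shows that $6k$ calls suffice. In every case $m$ products suffice. This gives the upper bounds.

It remains to restrict the calls to products and solves. In class $y$, apply Proposition 3.1 to (3.1) with $K^2$ in place of $H$ and $D=I+G_y$. An iteration then takes two products and two solves. The proof of Theorem 3.1 applies with $\sigma_i$ in place of $\eta_i$, which leaves the order unchanged.

In class $u$, precondition the reduced matrix $I+G_u+K^{-2}$ by $(I+G_u)^{-1}$. An iteration takes two solves. All eigenvalues of the preconditioned matrix are at least $1$, and at most $k-1$ of them exceed $1+\sigma_k^{-2}$. The same polynomial argument gives accuracy $2\exp(-c_3\psi(k))$ after $2k-1$ iterations, for a constant $c_3>0$. □

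The upper bound in class $u$ is the classical superlinear convergence of conjugate gradients for a compact perturbation of the identity [22]. The use of two Poisson solves to precondition a fourth–order problem, as in class $y$, is also classical [5].

REMARK 6.1. *Near a solution of (1.1) at which no control bound is active, $G_u$ is small but need not vanish. If $G_u\preceq I$, the matrix $I+G_y+K(I+G_u)K$ lies between the matrix of (3.1) and twice that matrix. The eigenvalue threshold in Proposition 3.1 at most doubles, so the upper bound for class $y$ in Theorem 6.1 covers these steps as well.*

**7. Summary.** For the linear–quadratic model, we determined the worst–case cost of the reduced Newton step of [21] when the state operator is a black box with known spectrum. With the spectrum of the Laplacian, control bounds allow a mesh–independent number of solves. State bounds require of the order of $h^{-2d/(d+2)}$ calls at a fixed accuracy of at most $10^{-3}$, and a preconditioned conjugate–gradient method attains this order. With both kinds of bounds, a constant fraction of the $m$ calls that determine the whole operator is required. Regularity, nondegeneracy, and a close starting point do not remove these costs.

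Two restrictions should be kept in mind. The hard operators share the eigenvalues of the Laplacian but not its sparsity. The results thus show that a mesh–independent method must use more than the spectrum and the calls of Definition 2.1, for example locality or a hierarchy of grids. Also, the examples with both kinds of active bounds are regular, but not uniformly so as $k$ grows. We have not determined how their cost depends on a quantitative measure of regularity.
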